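# WHICH TEAMS SETTLE? REVISING SHARED MEMORY WITHOUT A POTENTIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that shares a memory reads it, deliberates, and overwrites its own part, by which time the rest may have changed. Suppose its estimated gain is accurate to $\beta$ at the state it read, and it writes only when that estimate exceeds a margin $\delta$. How large must $\delta$ be for revision to stop, whatever the delays? We answer this for every finite game, up to a logarithmic factor, without assuming a potential. We define a static quantity $\kappa$, the feedback of the game. When $n$ agents read atomic snapshots, the least excess $\delta-\beta$ that forces termination for all delays and all private preferences among drafts lies between $\kappa/4$ and $O(\kappa\ln n)$. Both orders occur. For games whose incentives are $\Lambda$-Lipschitz in a Euclidean sense, the worst-case threshold is $(1/\pi+o(1))\Lambda\ln n$, and an exact potential does not lower it. Atomicity is essential. If memory is read in $k\ge2$ separate shards, the threshold is $\Theta(\Lambda n^{1/2-1/(2k)})$, uniformly in $k$. A second shard thus raises it from order $\ln n$ to order $n^{1/4}$, even with causally consistent views. We also determine the order of the threshold under every bound on read age.

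## 1 INTRODUCTION

A team of language-model agents can keep rewriting a shared workboard because each member responds to a state that no longer holds. An acceptance margin is the simplest remedy, since it needs no locks and no bound on deliberation time. A large margin also blocks useful revisions, so a designer needs to know the smallest one that works.

Anonymous (2027) initiated the exact study of this question. In an exact potential game with pointwise influence $L$, scalar evaluation error $\eta$, and coordinatewise reads of age at most $q$, they prove that the universal threshold is $2\eta+L\min\{2q,n-1\}$. They stress that a potential has not been established for deployed teams, and they make no lower-bound claim for coherent snapshots. Their potential-free guarantee (Theorem H.5 there) requires a margin comparable to the largest possible change in an agent's incentives. Two questions remain. Which property of a given team decides whether it settles? What must the memory guarantee?

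Our first result answers the first question for snapshot reads. Assign a weight to each agent, and ask that any group of changes disturb the other agents by no more than the group's own weight. The scale $\kappa$ at which this becomes possible determines the threshold of every finite game within a factor $O(\ln n)$.

The other results answer the second question. We fix the strength of interaction in a Euclidean norm and vary the number of separately read shards. One shard costs a logarithm of the team size, and two already cost a power.

The paper contributes the following.

- **A settling criterion for every finite game.** The snapshot threshold lies between $\kappa/4$ and $O(\kappa\ln n)$ (Theorem 4.2).
- **A sharp constant.** At coupling $\Lambda$, the worst-case snapshot threshold is $(1/\pi+o(1))\Lambda\ln n$, with a move bound that does not depend on the delays (Theorem 5.1 and Proposition 5.2).
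- **A hierarchy of memories.** We give matching bounds for every team size, shard count and read age, with and without a potential (Theorem 6.1).
- **A separation on typical instances.** On almost every signed workboard, coordinatewise reads need a margin of order $Ln$, while snapshots need only $O(L\sqrt n\ln n)$ (Corollary 6.2).

**Related work.** Potential descent is due to Monderer & Shapley (1996). Kearns et al. (2015) combine it with a margin and bounded errors, and Candogan et al. (2013) treat games close to a potential game. Nisan et al. (2008) show that asynchrony can destroy convergence. Azrieli & Shmaya (2013) obtain pure approximate equilibria from small pointwise influence. Parise & Ozdaglar (2019) give convergence conditions for continuous games through norms of a nonnegative influence matrix. Our measures instead retain cancellation between influences. From Anonymous (2027) we take the report model, the device of a costly initial action, and the idea of telescoping along one player's own actions.

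For linear iterations with coordinatewise reads, Chazan & Miranker (1969) characterize convergence under arbitrary delays. Tsitsiklis (1987) gives Lyapunov criteria for asynchronous iterations. The weights in our criterion resemble theirs, and also the diagonal scalings of robust control (Shamma, 1994). Avron et al. (2015) and Cheung et al. (2018) study consistent and inconsistent reads in randomized optimization with bounded delay.

Our analytic tools are classical. The dyadic arguments follow the Rademacher–Menshov inequality and its variational form (Lewko & Lewko, 2012). The same logarithm occurs in triangular truncation, with constant $1/\pi$ (Angelos et al., 1992), and in successive over-relaxation (Oswald, 1994). We use the discrete Hilbert kernel of Titchmarsh (1926), the cosecant matrix of Montgomery & Vaughan (1974), and chaining (Dudley, 1967). The exponent $1/2-1/(2k)$ is familiar from geometric discrepancy (Matoušek, 1995).

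**Memory for language-model agents.** Yu et al. (2026) identify consistency as the most pressing open problem in multi-agent memory, and Khan (2026) formalizes concurrency anomalies. Our results measure the cost of weak consistency by the margin it forces.

## 2 MODEL

A finite game $G$ has $n\ge2$ players, finite action sets $S_i$, and real costs $c_i$. Write
$$\Delta_i(x,a)=c_i(x)-c_i(a,x_{-i}),\qquad R_i(x)=\max_a\Delta_i(x,a),\qquad R(x)=\sum_iR_i(x).$$
An exact potential is a function $\Phi$ with $\Delta_i(x,a)=\Phi(x)-\Phi(a,x_{-i})$. We assume one only where stated. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless noted.

**Definition 2.1 (Runs).** Partition the players into at most $k$ *shards*. A *run* is a sequence of profiles $s^0,s^1,\dots$ in which move $t$ changes the action of one player $i_t$, together with the following reads. Let $p(t)$ be the index of that player's previous move, or $0$ if there is none. For move $t$, each shard is read at some time in $\{p(t),\dots,t-1\}$. These reads form the *view* $x^t$. The *gain* of the move is
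$$\gamma_t=\Delta_{i_t}(x^t,s^t_{i_t}).$$
Its *age* is $t-1$ minus its earliest read time. A read of age zero is *fresh*. When $k=1$ we speak of a *snapshot run*, and write $x^t=s^{r_t}$.

Thus each worker reads, deliberates for an arbitrary time, and writes. Its own coordinate is always current. Simultaneous writes are covered by listing them in any order. Rejected evaluations are not recorded.

A move is accepted when a report within $\beta$ of $\gamma_t$ exceeds $\delta$. Accepted moves therefore have $\gamma_t>\delta-\beta$. Conversely, the stationary reports $\Delta_i+\beta$ accept every such move. It suffices to study gains.

**Definition 2.2 (Settling threshold).** A *refinement* of $G$ has finite action sets $S_i'$, surjections $\pi_i:S_i'\to S_i$, and costs $c_i(\pi(s))+h_i(s_i)$ for arbitrary functions $h_i$. The threshold $\tau_k(G,q)$ is the infimum of those $\tau\ge0$ for which no refinement has an infinite run with at most $k$ shards, all ages at most $q$, and all gains above $\tau$. We omit $q$ when $q=\infty$.

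In a refinement, a worker has several drafts with the same effect on others and private preferences among them. Refinement preserves exact potentiality. If $\delta>\beta+\tau_k(G,q)$, every accepted run is finite, in $G$ and in all its refinements. If $0<\delta<\beta+\tau_k(G,q)$, some refinement has an infinite accepted run. Once revision stops, a fresh scan that rejects every alternative certifies a $(\delta+\beta)$-Nash equilibrium.

**Lemma 2.3 (Private costs redistribute gains).** *Either of the following runs, if it obeys the shard and age limits, shows that $\tau_k(G,q)\ge\tau$:*

1. *an infinite run whose gains exceed $\tau$, except possibly at each player's first move;*
2. *a nonempty finite run that returns to its initial profile, in which every player who moves has average gain above $\tau$.*

*Proof.* For (1), start each player at an extra copy of its initial action with a large private cost. For (2), suppose a player has gains $\gamma_1,\dots,\gamma_m$ with mean $\bar\gamma$. Add drafts indexed by $\mathbb Z_m$, where draft $\ell$ copies the action held after its $\ell$th move. Choose private costs with $h(\ell-1)-h(\ell)=\bar\gamma-\gamma_\ell$. This is possible because the right sides sum to zero. Repeat the run forever on these drafts. Every move of this player now has gain $\bar\gamma$. □

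## 3 FEEDBACK, COUPLING, AND A WORKBOARD

Let
$$d_i(x,y)=\max_{a,b\in S_i}\Big|\big[c_i(a,x_{-i})-c_i(b,x_{-i})\big]-\big[c_i(a,y_{-i})-c_i(b,y_{-i})\big]\Big|$$
be the largest change in a comparison of player $i$ between profiles $x$ and $y$. This pseudometric ignores coordinate $i$ and private costs. Put $x\triangle y=\{j:x_j\ne y_j\}$. A *face* consists of a nonempty set $U$ of free players and fixed actions for the others. For a weight vector $w$, write $w(P)=\sum_{i\in P}w_i$.

**Definition 3.1 (Feedback and coupling).** The *feedback* $\kappa(G)$ is the infimum of those $\tau>0$ for which every face has a probability vector $w$ on its free players $U$ satisfying
$$\sum_{i\in U\setminus(x\triangle y)}w_i\,\big(d_i(x,y)-\tau\big)_+\ \le\ \tau\,w(x\triangle y)\qquad\text{for all }x,y\text{ in the face.}\tag{1}$$
The game has *coupling at most* $\Lambda$ if
$$\sum_i d_i(x,y)^2\le\Lambda^2\,|x\triangle y|\qquad\text{for all }x,y.\tag{2}$$

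Neither definition involves a schedule. Condition (2) is the discrete analogue of a Lipschitz gradient, and it passes to refinements. Uniform weights and the inequality $(d-\tau)_+\le d^2/(4\tau)$ give
$$\kappa(G)\le\Lambda/2.\tag{3}$$

For a real matrix $J$ with zero diagonal, let $G_J$ have actions $\pm1$ and costs $c_i(s)=\frac12s_i(Js)_i$. A flip has gain $s_i(Jx)_i$ at view $x$, and $d_i(x,y)=|(J(x-y))_i|$. Hence the coupling is at most $2\|J\|$, in operator norm. If $J$ is symmetric, $\frac14s^\top Js$ is an exact potential.

**Proposition 3.2 (Pairwise feedback).** *For symmetric $J$, define the signed cut density*
$$D(J)=\max\ \frac{\sum_{i\in P,\,j\in Q}\sigma_iJ_{ij}\sigma_j}{|P|+|Q|},$$
*over disjoint nonempty sets $P,Q$ and sign vectors $\sigma$. Then $D(J)\le\kappa(G_J)\le2D(J)$.*

*Proof.* If $Q=x\triangle y$ and $P$ is disjoint from $Q$, then $\sum_{i\in P}d_i(x,y)\le2D(J)(|P|+|Q|)$. So uniform weights satisfy (1) whenever $\tau\ge2D(J)$.

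Now take a maximizer $(P,Q,\sigma)$. Each member contributes at least $D(J)$ to the numerator, since deleting it would otherwise increase the ratio. Use a face with $U=P\cup Q$ and start from $\sigma$. Flipping $Q$ gives $d_i\ge2D(J)$ on $P$, so (1) implies $w(P)(2D(J)-\tau)\le\tau w(Q)$. Adding the same inequality with $P$ and $Q$ exchanged gives $\tau\ge D(J)$. □

**A signed workboard.** Suppose $J$ is symmetric with off-diagonal entries $\pm L$. Give each pair $i<j$ two tags $(i,j,\pm1)$. Worker $i$ holds $(i,j,s_i)$ and worker $j$ holds $(i,j,s_jJ_{ij}/L)$. A tag pays $L$ to a sole holder and nothing when shared. This is a coverage workboard in the sense of Anonymous (2027). Up to additive constants, its cost form is $G_J$.

## 4 THE THRESHOLD OF AN ARBITRARY GAME

**Lemma 4.1 (Telescoping regret).** *If player $i$ moves with successive views $y^1,\dots,y^m$, and $y^0=s^0$, its total gain is at most $R_i(s^0)+\sum_{\ell=1}^m d_i(y^{\ell-1},y^\ell)$.*

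*Proof.* Let $a_0,\dots,a_m$ be its actions. Its $\ell$th gain is $R_i(a_{\ell-1},y^\ell_{-i})-R_i(a_\ell,y^\ell_{-i})$. Replacing $y^\ell$ by $y^{\ell-1}$ in the first term changes that term by at most $d_i(y^{\ell-1},y^\ell)$. The resulting sum telescopes, and $R_i\ge0$. □

**Theorem 4.2 (Settling criterion).** *There is an absolute constant $C$ such that every finite $n$-player game satisfies*
$$\tfrac14\,\kappa(G)\ \le\ \tau_1(G)\ \le\ C\,\kappa(G)\ln n.$$

The upper bound is proved in Section B. For the lower bound, we turn the failure of all weight vectors into a cycle.

*Proof of the lower bound.* Fix $0<\tau<\kappa(G)$ and a face on which no $w$ satisfies (1). A *test* is a triple $(x,y,P)$ with $x,y$ in the face and $P\subseteq U\setminus Q$, where $Q=x\triangle y$. Its *value* to player $i$ is $d_i(x,y)-\tau$ if $i\in P$, is $-\tau$ if $i\in Q$, and is zero otherwise.

For every probability vector $w$, some test has positive weighted value. By the minimax theorem, some mixture of tests has positive value to every player in $U$. These inequalities are strict, so a finite list of tests, with repetitions, has the same property.

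We realize a test by a snapshot run from $x$ back to $x$. For $i\in P$ put $e_i(a)=\Delta_i(x,a)-\Delta_i(y,a)$. Then $e_i(x_i)=0$ and $d_i(x,y)=\max e_i-\min e_i$.

1. All players in $P$ read $x$. The players in $Q$ then move to their actions in $y$, one at a time, using fresh reads.
2. In turn, each $i\in P$ with $\max e_i>0$ writes a maximizer of $e_i$ using its old read, and immediately returns to $x_i$ using a fresh read. The two gains sum to $\max e_i$.
3. All players in $P$ read $y$. The players in $Q$ undo their moves in reverse order, using fresh reads.
4. In turn, each $i\in P$ with $\min e_i<0$ makes the same excursion to a minimizer of $e_i$. The two gains sum to $-\min e_i$.

A player in $P$ gains $d_i(x,y)$ in at most four moves. A player in $Q$ gains zero in two moves. Call a player's total gain minus $\tau/4$ per move its *surplus*. Every player's surplus is at least the value of the test to that player.

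Perform each test on the list $K$ times in succession. Travel within the face, using fresh reads, between consecutive starting profiles and finally back to the first. Travel changes each surplus by an amount independent of $K$. For large $K$, every player in $U$ therefore has positive surplus, and nobody else moves. Lemma 2.3(2) gives $\tau_1(G)\ge\tau/4$. □

Both orders in Theorem 4.2 occur. A two-player game with positive feedback, padded with players who have one action, has $\tau_1=\Theta(\kappa)$. By (3), the games of Proposition 5.2 have $\tau_1=\Theta(\kappa\ln n)$.

## 5 THE SHARP CONSTANT FOR SNAPSHOTS

Theorem 4.2 and (3) give a threshold $O(\Lambda\ln n)$. A different argument identifies the constant and bounds the number of moves.

**Theorem 5.1 (Total gain).** *There are numbers $a_n=(1/\pi+o(1))\ln n$ such that, in every $n$-player game with coupling at most $\Lambda$, every snapshot run with $M$ moves satisfies*
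$$\sum_{t=1}^M\gamma_t\le R(s^0)+a_n\Lambda\,(M+n).$$
*In particular, if $\delta>\beta+a_n\Lambda$, the number of accepted moves is at most*
$$\frac{R(s^0)+a_n\Lambda n}{\delta-\beta-a_n\Lambda}.$$

The proof is in Section C.

**Proposition 5.2 (Matching cycles).** *For every $n$, each of the following classes contains a game with coupling at most $\Lambda$ and an infinite snapshot run whose gains are all at least $(\Lambda/\pi)\ln n-O(\Lambda)$:*

1. *zero-sum games with two actions per player, using fresh reads;*
2. *exact potential games with at most three actions per player, using ages at most $n/2$.*

*Proof.* By scaling, take $\Lambda=2$. Number the players $0,\dots,n-1$. Put $f(u)=1/(n\sin(\pi u/n))$ when $n\nmid u$, and $f(u)=0$ otherwise. Let $J_{ij}=f(j-i)$. This matrix is antisymmetric, so $G_J$ is zero-sum.

Extend vectors to $\mathbb Z$ by $s_{j+n}=-s_j$, and note that $f(u+n)=-f(u)$. The vectors $(e^{\mathrm i\pi(2l+1)j/n})_j$, $0\le l<n$, are orthogonal eigenvectors of $J$. Pairing $u$ with $n-u$ shows that their eigenvalues are
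$$\frac{\mathrm i}{n}\sum_{u=1}^{n-1}\frac{\sin((2l+1)\pi u/n)}{\sin(\pi u/n)}=\frac{\mathrm i}{n}\sum_{u=1}^{n-1}\sum_{v=-l}^{l}e^{2\pi\mathrm iuv/n}=\mathrm i\,\frac{n-1-2l}{n}.$$
Hence $\|J\|=1-1/n$, and the coupling is at most $2$.

Start with all actions $+1$ and flip the players in cyclic order. After $t$ moves, $s^t_j=1$ for $t\le j<t+n$, and the next mover is $t\bmod n$. With a fresh read, its gain is
$$\Sigma_n=\sum_{u=1}^{n-1}f(u)\ \ge\ \sum_{u=1}^{n-1}\frac1{\pi\min\{u,n-u\}}=\frac2\pi\ln n-O(1).$$
This proves (1).

For (2), let $n=2p$, adding an inactive player in the odd case. Set $J'_{ij}=f(j-i+p)-\mathbf 1[i=j]/n$. This matrix is symmetric with zero diagonal. A shift of an extended vector is an isometry, so $\|J'\|\le\|J\|+1/n=1$. Use the same moves, and let move $t+1$ read $s^{t-p}$ for $t\ge p$. This read is no earlier than the mover's previous write, and the gain is $\Sigma_n-1/n$. The first $p$ moves are by distinct players, so the extra action of Lemma 2.3(1) handles them. □

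## 6 SHARDED READS AND BOUNDED AGE

**Theorem 6.1 (Memory hierarchy).** *Let $n\ge2$, $k\ge1$ and $1\le q\le\infty$. Put $\nu=\min\{n,q\}$ and $\theta_k=\frac12-\frac1{2k}$. Table 1 gives the supremum of $\tau_k(G,q)/\Lambda$ over $n$-player games with coupling at most $\Lambda$. All constants are independent of $n$, $k$ and $q$. The lower bounds use at most three actions per player.*

Table 1: The worst-case threshold, in units of $\Lambda$.

| Class of games | One shard | $k\ge2$ shards |
|---|---|---|
| All finite games | $(1/\pi+o(1))\ln n$ | $\Theta(\ln n+\nu^{\theta_k})$ |
| Exact potential games | $\Theta(\ln 2\nu)$ | $\Theta(\nu^{\theta_k})$ |

The proof is in Section D. The jump has a geometric source. Snapshots lie along one path, so most views are close to other views, and (2) ties their incentives together. Views of $k$ shards fill a $k$-dimensional grid. That grid has room for order $n$ views at mutual Hamming distance of order $n^{1-1/k}$, each of which can mislead a different player.

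Atomicity also matters for typical games.

**Corollary 6.2 (Typical workboards).** *Choose the signs of the workboard in Section 3 independently and uniformly. With probability tending to one,*
$$\tau_1(G_J)\le\Big(\frac4\pi+o(1)\Big)L\sqrt n\,\ln n,\qquad \tau_n(G_J)\ge\Big(\frac12-o(1)\Big)Ln.$$

*Proof.* A random symmetric sign matrix with zero diagonal has norm $(2+o(1))\sqrt n$ with probability tending to one (Füredi & Komlós, 1981). Theorem 5.1 gives the first bound.

For the second, start with all actions equal and let two halves of the team flip in alternating phases. Each worker reads during the other half's phase. It reads each coordinate $j$ of that half before or after its flip, so as to make $s_iJ_{ij}x_j=L$. Its own half contributes $\sum_jJ_{ij}$ to the gain, with $j$ ranging over that half. By Hoeffding's inequality, with probability tending to one all these sums are $O(L\sqrt{n\ln n})$ in absolute value. Apply Lemma 2.3(1). □

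For these games, the no-return theorem of Anonymous (2027) requires an excess margin of $L(n-1)$. That order is correct for coordinatewise reads. Snapshots save almost a factor $\sqrt n$.

## 7 SCOPE AND LIMITATIONS

The game is fixed, workers write only their own coordinates, and report errors are bounded. Each worker reads after its own previous write, a restriction that the bounded-age model of Anonymous (2027) does not impose. The lower bounds exhibit one schedule and one choice of qualifying candidates.

The lower bound in Theorem 4.2 is a statement about refinements and may use many drafts. A game with one particular set of private preferences can settle at a smaller margin. We give no efficient algorithm for $\kappa$ in succinct games, and we do not determine the leading constants for $k\ge2$. No claim is made about the feedback or coupling of a deployed system.

## 8 CONCLUSION

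Under snapshot reads, feedback determines the settling threshold of every finite game up to a logarithm. At fixed coupling and unrestricted delay, a potential does not change the order of the worst-case threshold, while the memory does. The threshold is $(1/\pi+o(1))\Lambda\ln n$ with one shard and $\Theta(\Lambda n^{1/2-1/(2k)})$ with $k\ge2$.

## A PROOF MAP

1. **Settling criterion (Theorem 4.2).** Assumes a finite game and snapshot reads. The lower bound is in Section 4 and the upper bound in Section B.
2. **Sharp constant (Theorem 5.1).** Assumes (2) and snapshot reads. The proof is in Section C, and Proposition 5.2 shows sharpness.
3. **Memory hierarchy (Theorem 6.1).** Assumes (2). The upper bounds are in Section D.1 and the lower bounds in Section D.2.

Throughout, a time interval $[u,v]$ *contains* the moves $u+1,\dots,v$. We write $d_i(u,v)$ for $d_i(s^u,s^v)$.

## B FEEDBACK BOUNDS THE THRESHOLD

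Fix $\tau>\kappa(G)$ and an infinite snapshot run in a refinement. Let $U$ be the set of players who move infinitely often. Discard a prefix so that only $U$ moves, and replace any read that precedes the new origin by the new initial profile. This alters at most $n$ gains.

The projected run lies in one face. Take weights $w$ satisfying (1) there. If no member of $P\subseteq U$ moves in $[u,v]$, then
$$\sum_{i\in P}w_i\,d_i(u,v)\le\tau\Big(w(P)+w\big(\text{players who move in }[u,v]\big)\Big).\tag{4}$$

Consider the first $M$ moves, and put $W=\sum_{t\le M}w_{i_t}$. Lemma 4.1 bounds a player's gain by $d_i$ over the intervals between its successive reads. Delete its own moves from these intervals, which is free because $d_i$ ignores coordinate $i$. Call the remaining intervals its *windows*. They share no move, and there are at most two for each move of the player. We claim that
$$\sum_iw_i\sum_{\text{windows }[u,v]\text{ of }i}d_i(u,v)=O(\tau W\ln n).\tag{5}$$
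The weights may span arbitrarily many scales, so we first separate the scales. Windows of players with weight zero can be ignored.

**Removing heavy moves.** Call move $t$ *heavy for $i$* if $w_{i_t}>nw_i$. The players for whom $t$ is heavy have total weight at most $w_{i_t}$. Delete from each player's windows the moves that are heavy for it, splitting windows as needed. By (4), applied to single moves, the deleted steps contribute at most $2\tau W$ to (5). If each window is counted with its owner's weight, the count is now at most $2W+W=3W$.

**One band of weights.** Let $a$ be an integer power of $n$, and consider the *band* of players with $a\le w_i<na$. Let $N_a$ be the weighted count of their windows. Call move $t$ *visible* if $a/n\le w_{i_t}<n^2a$. Write $\mu_a(I)$ for the sum of $w_{i_t}$ over visible moves in $I$.

Every move in a window of the band is either visible or made by a player of weight below $a/n$. The latter players have total weight at most $a$. So if $P$ is a nonempty subset of the band, and $I=[u,v]$ lies in a window of each member, (4) gives
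$$\sum_{i\in P}w_i\,d_i(u,v)\le\tau\big(2w(P)+\mu_a(I)\big).\tag{6}$$

Divide $[0,M]$ into blocks, closing a block as soon as its $\mu_a$-weight reaches $n^2a$. The last block may remain unclosed. Each block has at most $n^3$ visible moves. Cut it just before and just after each of them, and build a balanced binary tree on the resulting pieces. The tree has depth $O(\ln n)$, and each node is a time interval.

Every window splits into three kinds of interval, which we bound using (6).

- There are at most two end pieces with no visible move. These contribute at most $4\tau N_a$ in total.
- There are $O(\ln n)$ tree nodes. Apply (6) once to each node, with $P$ the set of players who use it. Each move lies in $O(\ln n)$ nodes, so the total is $O(\tau\ln n)(N_a+\mu_a[0,M])$.
- The rest are whole closed blocks. For such a block $I$ we have $w(P)\le n^2a\le\mu_a(I)$. These contribute at most $3\tau\mu_a[0,M]$.

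**Summing the bands.** Each move is visible for at most three bands, so $\sum_a\mu_a[0,M]\le3W$. Also $\sum_aN_a\le3W$. This proves (5), and Lemma 4.1 gives
$$\sum_{t\le M}w_{i_t}\gamma_t\le R(s^0)+C\tau W\ln n.$$
Every player in $U$ moves infinitely often, so $W\to\infty$ with $M$. The gains therefore cannot all exceed a fixed number larger than $C\tau\ln n$. Letting $\tau\downarrow\kappa(G)$ completes the proof of Theorem 4.2. □

## C THE CONSTANT $1/\pi$

### C.1 A reproducing identity

For integers $j,x,r$, $h\ge1$ and $u<v$, define
$$b(j)=\frac1{\pi(j-\frac12)},\qquad A(x)=\sum_{j=1}^{|x|}b(j),$$
$$\omega_h=b(h)-b(h+1)=\frac1{\pi(h^2-\frac14)},\qquad \phi_{uv}(r)=A(u-r)-A(v-r).$$

**Lemma C.1.**

1. *Every finitely supported $f:\mathbb Z\to\mathbb R$ satisfies $f(r)=\sum_{u<v}\omega_{v-u}\,(f(v)-f(u))\,\phi_{uv}(r)$.*
2. *For all $h$ and $r$, $\ \sum_u\phi_{u,u+h}(r)^2=h$.*
3. *As a function of $r$, $\phi_{uv}$ decreases up to $u$, increases from $u$ to $v$, and then decreases. Its sign is that of $r-(u+v)/2$. Moreover, $|\phi_{uv}(r)|\le\ln(1+h/y)$, where $h=v-u$ and $y=1+\min\{|r-u|,|r-v|\}$.*

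*Proof.* We have $A(x)-A(x-1)=b(x)$ and $b(1-j)=-b(j)$. The translates of $b$ are orthonormal in $\ell^2(\mathbb Z)$. Indeed, $\sum_j(j-\frac12)^{-2}=\pi^2$, and for $x\ne0$ the sum of $b(j)b(j+x)=(b(j)-b(j+x))/(\pi x)$ telescopes to zero. Since $\phi_{u,u+h}(r)=-\sum_{j=1}^hb(u+j-r)$, part (2) follows.

The monotonicity and sign in (3) follow from the definition of $A$. Also $b(j)\le1/(j+\frac12)\le\ln(1+1/j)$ for $j\ge1$. Hence $|\phi_{uv}(r)|\le A(y-1+h)-A(y-1)\le\ln(1+h/y)$.

The series in (1) converges absolutely by (3). By linearity, let $f$ be the indicator of $r+x$. Using $\sum_{h\ge j}\omega_h=b(j)$, the right side becomes
$$\sum_{h\ge1}\omega_h\big(A(x+h)+A(x-h)-2A(x)\big)=\sum_{j\ge1}b(j)\big(b(x+j)-b(x+1-j)\big)=\sum_{j\in\mathbb Z}b(j)b(x+j).$$
This equals $\mathbf 1[x=0]=f(r)$. □

### C.2 Proof of Theorem 5.1

We may assume $n\ge3$ by adding an inactive player. Every $o(1)$ below depends only on $n$.

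**The energy of the path.** Put $T=M+n$. Extend the sequence of profiles back to $s^0$ by at most $n$ single-coordinate changes, and set $s^t=s^0$ at all later times and for $t\le0$. Let $\mathcal P$ be the set of pairs $u<v$ with at least one member in $(0,T)$. Outside $\mathcal P$ we have $d_i(u,v)=0$.

There are at most $2T$ pairs in $\mathcal P$ with a given lag $h=v-u$. Each change lies in $h$ intervals of length $h$. Thus $\sum_u|s^u\triangle s^{u+h}|\le T\min\{h,2n\}$, and (2) gives
$$E:=\sum_i\sum_{\mathcal P}\omega_{v-u}\,d_i(u,v)^2\le\Lambda^2T\sum_h\omega_h\min\{h,2n\}=\Big(\frac1\pi+o(1)\Big)\Lambda^2T\ln n.\tag{7}$$

**The gain of one player.** Suppose player $i$ reads at times $r_1<\dots<r_m$ and holds actions $\alpha_0,\dots,\alpha_m$. For each action $\alpha$, the function $f_\alpha(t)=c_i(\alpha,s^t_{-i})-c_i(\alpha,s^0_{-i})$ has finite support. The player's total gain is at most
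$$R_i(s^0)+\sum_{\ell=1}^m(f_{\alpha_{\ell-1}}-f_{\alpha_\ell})(r_\ell).$$

Expand the sum by Lemma C.1(1). Fix $(u,v)$, and write $\phi_\ell=\phi_{uv}(r_\ell)$ with $\phi_0=\phi_{m+1}=0$. The numbers $f_\alpha(v)-f_\alpha(u)$ span an interval of length $d_i(u,v)$. Subtract its midpoint to obtain numbers $D_\alpha$ with $|D_\alpha|\le d_i(u,v)/2$. The coefficient of $\omega_{v-u}$ is
$$\sum_{\ell=1}^m(D_{\alpha_{\ell-1}}-D_{\alpha_\ell})\phi_\ell=\sum_{\ell=0}^mD_{\alpha_\ell}(\phi_{\ell+1}-\phi_\ell)\le d_i(u,v)\,V_i(u,v),$$
where $V_i=\max_\ell\phi_\ell-\min_\ell\phi_\ell$ over $0\le\ell\le m+1$. The last step holds because, by Lemma C.1(3), the sequence $(\phi_\ell)$ has total variation $2V_i$. By Cauchy–Schwarz,
$$\sum_t\gamma_t\le R(s^0)+\sqrt{EF},\qquad F:=\sum_i\sum_{\mathcal P}\omega_{v-u}V_i(u,v)^2.\tag{8}$$
It remains to prove $F\le(1/\pi+o(1))T\ln n$. Put $H=\lceil n\ln^2n\rceil$ and $\varepsilon=(\ln n)^{-1/2}$.

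**Long lags.** We have $V_i\le2\ln(1+h)$. Lags $h>H$ therefore contribute at most
$$8nT\sum_{h>H}\omega_h\ln^2(1+h)=O(T).$$

**Short lags.** Let $h\le H$. Call a read time *regular* for $(u,v)$ if $\varepsilon h\le y\le h/\varepsilon$, with $y$ as in Lemma C.1(3). Let $V^+$ and $V^-$ be the largest positive and negative parts of $\phi_\ell$ over regular read times, or zero if there are none. Then
$$V_i\le V^++V^-+\Big(2\sum_{\ell\text{ irregular}}\phi_\ell^2\Big)^{1/2},\qquad(V^++V^-)^2\le\sum_\ell\phi_\ell^2+2V^+V^-.$$
We sum each of the three resulting quantities, with weights $\omega_h$, over players and short lags.

*Main term.* By Lemma C.1(2), $\sum_\ell\phi_\ell^2$ contributes at most
$$M\sum_{h\le H}h\,\omega_h=\Big(\frac1\pi+o(1)\Big)M\ln n.$$

*Irregular term.* For a fixed read time and lag, each value of $y$ arises from at most four values of $u$. The irregular terms $\phi^2$ thus sum to at most
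$$4h\int_0^\varepsilon\ln^2(1+1/z)\,dz+4\sum_{y>h/\varepsilon}\frac{h^2}{y^2}=o(1)\,h.$$
Their total contribution is $o(M\ln n)$.

*Cross term.* Regularity gives $V^+V^-\le\ln^2(1+1/\varepsilon)$. The product vanishes unless there are regular read times on both sides of $(u+v)/2$. In that case the midpoint lies in a gap $[r_\ell,r_{\ell+1})$ of length $g\le3h/\varepsilon$. For a given gap and lag, exactly $g$ values of $u$ put the midpoint in the gap. Moreover,
$$g\sum_{h\ge\varepsilon g/3}\omega_h=g\,b(\lceil\varepsilon g/3\rceil)\le2/\varepsilon.$$
There are at most $M$ gaps over all players. The contribution is $O(M\varepsilon^{-1}\ln^2(1+1/\varepsilon))=o(M\ln n)$.

Minkowski's inequality now gives $F\le(1/\pi+o(1))T\ln n$. With (7) and (8), this proves the gain bound. The move bound follows from $\gamma_t>\delta-\beta$. □

## D SHARDED READS

### D.1 Upper bounds

**Lemma D.1 (Chaining over views).** *Let $k\ge2$, and let $Z\subset\mathbb R^k$ be a finite set that contains $0$ and lies within $\ell_1$-distance $\rho$ of it. Suppose profiles $x(z)$ satisfy $|x(z)\triangle x(z')|\le\|z-z'\|_1$. If (2) holds and each of $p$ distinct players $i$ is assigned a point $z_i\in Z$, then*
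$$\sum_id_i\big(x(z_i),x(0)\big)=O\big(\Lambda\sqrt\rho\;p^{1-1/(2k)}\big).$$

*Proof.* Let $Z_0=\{0\}$. For $l\ge1$, let $Z_l$ be a maximal subset of $Z$ with pairwise distances above $\rho2^{-l}$. Comparing volumes gives $|Z_l|\le(3\cdot2^l)^k$, and $Z_l=Z$ for large $l$. Link each point of $Z_{l+1}$ to a point of $Z_l$ within distance $\rho2^{-l}$. Follow these links from each $z_i$ to $0$.

Put $u_l=6\cdot2^lp^{-1/k}$. The number of links used at level $l$ is at most $\min\{p,|Z_{l+1}|\}\le p\min\{1,u_l^2\}$, where we use $k\ge2$. Apply (2) to each link, and then Cauchy–Schwarz over the players. The level contributes at most
$$\Lambda\,p\sqrt{\rho2^{-l}}\,\min\{1,u_l\}=\Lambda\sqrt{6\rho}\;p^{1-1/(2k)}\min\{u_l^{-1/2},u_l^{1/2}\}.$$
Since $u_l$ doubles at each level, the last factors sum to less than $7$. □

**Lemma D.2 (Total read error).** *Under (2), an $M$-move run with at most $k$ shards and ages at most $q$ satisfies*
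$$\sum_td_{i_t}(x^t,s^{t-1})=\begin{cases}O(\Lambda M\ln2q),&k=1,\\ O(\Lambda M\nu^{\theta_k}),&k\ge2.\end{cases}$$

*Proof.* Let $k=1$. Split each interval $[r_t,t-1]$ into aligned dyadic intervals, at most two of each length $2^l\le q$. A player's intervals share no move, so no pair of a player and a dyadic interval occurs twice. For a fixed length there are at most $2M$ terms, and by (2) their squares sum to at most $\Lambda^2M$. Each length therefore contributes at most $\sqrt2\Lambda M$.

Let $k\ge2$. Fresh reads contribute nothing. For a power of two $D\le\min\{q,M\}$, consider the moves with ages in $[D,2D)$. Group them by blocks of $D$ consecutive move indices. There are at most $2M/D$ groups. A move of age at least $D$ has $t-p(t)>D$. So the movers in a group are distinct, and there are at most $\min\{D,n\}$ of them.

For the moves in one group, all read times and all times $t-1$ lie in an interval containing at most $3D$ moves. Label each profile $x^t$ or $s^{t-1}$ by the vector that counts, for each shard, how many of that interval's writes it includes. Label the initial profile of the interval by $0$. Lemma D.1 applies with $\rho=3D$, once to the views and once to the profiles $s^{t-1}$.

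This age class thus contributes $O(\Lambda M)\,D^{-1/2}\min\{D,n\}^{\theta_k+1/2}$. The factor after $O(\Lambda M)$ is $D^{\theta_k}$ for $D\le n$, and $n^{\theta_k}\sqrt{n/D}$ for $D>n$. Since $\theta_k\ge1/4$, its sum over $D$ is $O(\nu^{\theta_k})$. □

*Upper bounds in Theorem 6.1.* Every move satisfies
$$\gamma_t\le\Delta_{i_t}(s^{t-1},s^t_{i_t})+d_{i_t}(x^t,s^{t-1}).$$
Lemma D.2 bounds the sum of the second terms. In a potential game, the first terms telescope to a quantity bounded independently of $M$. In any game, they are the gains of a run with fresh reads, so Theorem 5.1 bounds their sum. Divide by $M$ and let $M\to\infty$. For $k=1$, Theorem 5.1 also applies directly to the original run. Together these give all four upper bounds. □

### D.2 Lower bounds

**Proposition D.3.** *For all sufficiently large $n$ and every $k\ge2$, some $n$-player game with a common cost function and coupling at most $44$ has an infinite run with at most $k$ shards and ages at most $n$, whose gains are $\Omega(n^{\theta_k})$ apart from first moves.*

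*Proof.* We may assume $k\le\log_2n$, since $\lfloor\log_2n\rfloor$ shards already give order $\sqrt n$. Set
$$K=\lceil8n^{1/k}\rceil,\qquad B=\Big\lfloor\frac n{2k(K+1)}\Big\rfloor,\qquad m=k(K+1)B,\qquad\rho=\tfrac12\sqrt{kB}.$$
For large $n$ we have $kn^{1/k}\le2\sqrt n$. Hence $B\ge\sqrt n/80$ and $\rho\ge n^{\theta_k}/13$.

There are two teams $X$ and $Y$ of $m$ players each, with profiles $x,y\in\{\pm1\}^m$. The remaining players are inactive. Each shard holds $K+1$ blocks of $B$ players from each team.

**Separated views.** For $v\in\{1,\dots,K\}^k$, let $z(v)\in\{\pm1\}^m$ equal $+1$ on the first $v_j$ blocks of each shard $j$, and $-1$ elsewhere. An $\ell_1$-ball of radius $k$ in $\mathbb Z^k$ has at most $2^k\binom{2k}k\le8^k$ points. Since $(K/8)^k\ge m$, we can greedily choose $m$ vectors $v$ at mutual distance at least $k$. Call their images $z_1,\dots,z_m$.

In each $z_i$, every shard starts with a positive block and ends with a negative one. Therefore the points $\pm z_1,\dots,\pm z_m,\pm\mathbf 1$ are at mutual Hamming distance at least $kB$. Their Euclidean distances are at least $4\rho$.

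**The game.** Let $\psi(u)=\rho\,(1-\|u\|^2/\rho^2)_+^2$ on $\mathbb R^m$. Its gradient has norm at most $2$ and is $(8/\rho)$-Lipschitz. Let $\Pi$ be the orthogonal projection that averages within blocks. Define
$$g_i(x)=\psi(\Pi x-z_i)-\psi(\Pi x+z_i),\qquad\Phi(x,y)=\langle x,g(y)\rangle-\langle y,g(x)\rangle,$$
and give every player the cost $\Phi$. The $2m$ translates of $\psi$ have disjoint supports. The map $g$ is odd, satisfies $g(z_i)=\rho e_i$, and vanishes at $\pm\mathbf 1$ and at their Hamming neighbours.

**Coupling.** For a function $\Psi$ of sign vectors, let $\partial_j\Psi$ be its value with coordinate $j$ set to $+1$ minus its value with that coordinate set to $-1$. Then $d_j(s,s')=|\partial_j\Phi(s)-\partial_j\Phi(s')|$. Consider $\Psi(x,y)=\langle y,g(x)\rangle$.

Its differences in the $Y$ coordinates form the vector $2g(x)$. Each $g_i$ is $2$-Lipschitz, and at most one is nonzero at any point. So
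$$\|2g(x)-2g(x')\|\le4\sqrt2\,\|x-x'\|\le12\,|x\triangle x'|^{1/2}.$$

For the $X$ coordinates, write $\Psi=F_y(\Pi x)$, where $F_y$ is a signed sum of the disjoint translates of $\psi$. The gradient of $F_y$ obeys the same bounds as that of $\psi$. Since $\|\Pi e_j\|^2=1/B$, Taylor's theorem gives
$$\big|\partial_j\Psi-2(\Pi\nabla F_y(\Pi x))_j\big|\le\frac{16}{\rho B}.$$
The vector of these differences has norm at most $4+16\sqrt m/(\rho B)\le5$ for large $n$. It therefore changes by at most $10$ between any two profiles.

Thus $\|\partial\Psi(s)-\partial\Psi(s')\|\le22\,|s\triangle s'|^{1/2}$. The other term of $\Phi$ obeys the same bound, so the coupling is at most $44$.

**The run.** Start at $(-\mathbf 1,-\mathbf 1)$ and repeat four phases: $X$ flips to $+1$, $Y$ flips to $+1$, $X$ flips to $-1$, and $Y$ flips to $-1$. Within a phase, players flip shard by shard and block by block. While one team flips, player $i$ of the other team reads each shard $j$ just after $v_j$ of its blocks have flipped, where $z_i=z(v)$. It uses this view for its move in the next phase. These reads follow its previous write and have age below $2m\le n$.

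Player $i$ of $Y$ moves to $+1$ with view $(z_i,-\mathbf 1)$. Player $i$ of $X$ moves to $-1$ with view $(\mathbf 1,z_i)$. In each view the flip lowers $\Phi$ from $\rho$ to $-\rho$. The other two phases are the negatives of these, and $\Phi(-x,-y)=\Phi(x,y)$. Every move after the first phase therefore has gain $2\rho$. □

Each view in this run contains all writes of earlier phases and a prefix of each shard's writes in the phase being read. No write depends on a read of its own phase. The views are therefore causally consistent.

*Lower bounds in Theorem 6.1.* We rescale costs, add inactive players, and use Lemma 2.3(1) as needed. Proposition 5.2(1) uses fresh reads, so it supplies the $\ln n$ terms in the first row for every $q$. When $\nu$ exceeds an absolute constant, Propositions 5.2(2) and D.3, applied with $\nu$ players, supply the terms $\ln2\nu$ and $\nu^{\theta_k}$ in potential games.

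For bounded $\nu$, take $G_J$ with two players and $J_{12}=J_{21}=\Lambda/2$. Starting from equal actions, both players read the same profile and then both flip, forever. Every gain is $\Lambda/2$ and every age is at most one. □
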